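# Lagged fuzzy counts in Markov network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning a Markov network from noisy, continuous, non-Gaussian data is difficult, because both noise and discretization destroy conditional independence. Heikkilä showed that this makes a quasi-pseudolikelihood score inconsistent, and asked for responsibilities that preserve the structure of the noiseless data. With independent observations and unknown noise, no method can recover that structure in general.

We show that the problem can be solved when the observations are noisy snapshots of a thinned sampler, as they are in Heikkilä's experiments. We construct an edge score from lagged fuzzy counts of two variables, and prove that no choice of responsibilities gives it a false edge. Under Gibbs sampling, the resulting estimator is consistent for every network with a positive density, on arbitrary outcome spaces and with interactions of any order. It allows every finite thinning interval and every unknown noise that keeps distinct states statistically distinct. The same holds for binary networks under Metropolis sampling.

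For sparse networks on $d$ variables, $O(\log d)$ snapshots suffice. For the thresholded Sherrington-Kirkpatrick model at any fixed temperature, $O(d)$ snapshots give an arbitrarily small fraction of errors. The sampler does not have to mix.

**Keywords:** Markov networks, structure learning, measurement noise, conditional independence testing, Gibbs sampler

# Chapter 1. Introduction

Structure learning is well understood for discrete Markov networks observed without error. Quasi-pseudolikelihood (QPL), formulated by Dikmen and studied by Heikkilä [8], carries the marginal pseudo-likelihood [13] over to noisy continuous data. It replaces counts by fuzzy counts, which are sums of so-called responsibilities. Heikkilä proved that the version QPL1 fails already on a chain of three variables. He left two problems: finding responsibilities that preserve the hidden dependence structure, and learning dense models with weak interactions.

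For independent observations, there are general obstacles to the first aim. Ising models can be learned under known flip noise [5]. Unknown noise, however, can make the graph unidentifiable [2], even for trees [10] and Gaussian models [19]. Even without noise, a conditional independence test that is valid for all continuous distributions has no power beyond its level [15].

The data in [8] are not independent, however. They come from one Metropolis run, which is thinned and then corrupted. We show that the serial dependence left by any finite thinning removes both obstacles. Our main result is a consistent estimator for arbitrary positive Markov networks under unknown noise, with a distribution-free bound on false edges. We also obtain sample sizes of the optimal order in $d$ for sparse networks and for the dense models of [8].

The closest earlier work concerns learning from dynamics, which was initiated in [1]. Gaitonde, Moitra and Mossel [3] learn discrete networks of any order in time $O(d^2\log d)$, also with unobserved variables, when every update of the observed variables is seen. Their statistic measures the squared change of one conditional mean when another variable is updated, and our score targets a quantity of the same kind. In [4] they learn Ising models from the flips alone. Gaussian models are treated in [16, 17]. These methods read the trajectory itself, whereas we see no update times and no state without error.

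We also borrow several general ideas. Hansen and Scheinkman [7] use reversibility to identify a generator from equally spaced observations. Our concentration criterion is a discrete-time form of a transportation-information argument [6]. Entropy dissipation is used to study unmixed chains in [12], and learning from metastable states is studied in [9].

Chapter 2 defines the observation model, and Chapter 3 constructs the score. Chapter 4 states the learning results, and Chapter 5 concludes. The proofs are in the appendices.

# Chapter 2. Markov networks observed through noise

## 2.1 Basic definitions and notations

Let $d\ge2$. Each variable $X_j$ takes values in a standard Borel space $\mathcal X_j$ carrying a probability measure $\nu_j$. For binary variables, $\nu_j$ is uniform. We assume throughout that the joint distribution $\pi$ has a positive density with respect to $\nu=\nu_1\otimes\dots\otimes\nu_d$. We write $\pi(f)$ for $\int f\,d\pi$.

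**Definition 2.1.1** (Graph). Distinct nodes $i,j$ form an edge, $(i,j)\in E$, unless $X_i$ and $X_j$ are conditionally independent given all other variables. The Markov blanket $mb(j)$ is the set of neighbours of $j$.

Positivity gives the local Markov property [11]. We can therefore fix versions $\pi_j(\cdot|x)$ of the full conditional distributions that depend only on $x_{mb(j)}$. We let $\Delta\ge1$ be a known upper bound on the blanket sizes. The choice $\Delta=d$ is always allowed.

## 2.2 Samplers and observations

**Definition 2.2.1** (Sampler). The nodes have independent Poisson clocks of rate one. When the clock of $j$ rings, the state is updated by a kernel $P_j$.

- The *Gibbs sampler* redraws $x_j$ from $\pi_j(\cdot|x)$.
- The *Metropolis sampler*, which we use only for binary networks, flips $x_j$ with probability $c_j(x)=\min\{1,\pi(x^j)/\pi(x)\}$. Here $x^j$ denotes $x$ with coordinate $j$ flipped.

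The second is the algorithm of [8] run in continuous time, with $d$ iterations per time unit on average. For both samplers the measure $\pi(dx)P_j(x,dx')$ is symmetric. Hence

$$\Lambda_j=I-P_j,\qquad \Lambda=\sum_j\Lambda_j$$

are bounded self-adjoint operators on $L^2(\pi)$, with $0\le\Lambda_j\le2I$. The process $X(t)$ has transition operators $e^{-t\Lambda}$.

**Definition 2.2.2** (Noisy snapshots). Fix a burn-in $t_0\ge0$ and a thinning interval $\tau\ge1$. Put $X^{(k)}=X(t_0+k\tau)$ and $Q=e^{-\tau\Lambda}$. Given the hidden process, the observations $Y^{(k)}\in[0,1]^d$, $k\ge1$, are independent with distributions $K(X^{(k)},\cdot)$. The $j$th marginal of $K(x,\cdot)$ depends only on $x_j$ and is denoted by $K_j(x_j,\cdot)$. The noise is *injective* at $j$ if $x_j\mapsto K_j(x_j,\cdot)$ is one-to-one.

The learner knows $\tau$ and the type of sampler, but not $K$ or the hidden outcome spaces. Intervals shorter than one are covered by discarding snapshots. Within a snapshot, the noise may be arbitrarily dependent across nodes.

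Injectivity is much weaker than the possibility of deconvolution. For example, a variable $x_j\in[0,1]$ may be seen only through one coin toss with success probability $x_j$. The noise $Y_j=|X_j-\epsilon_j|$ of [8], where $X_j\in\{0,1\}$, is injective whenever $\mathrm E\epsilon_j\neq1/2$.

# Chapter 3. Structure learning with lagged counts

## 3.1 Lagged fuzzy counts

A *responsibility* is a measurable function $\psi:[0,1]\to[0,1]$. QPL1 is built from $y$ and $1-y$, and a hard discretization from indicators. A *letter* is a node $j$ together with a responsibility $\psi$. It acts on functions as multiplication by

$$u(x)=\int\psi(y)\,K_j(x_j,dy).$$

A *word* is an expression

$$w=u_0\Lambda^{s_1}u_1\cdots\Lambda^{s_m}u_m,\qquad s_l\in\{0,1\},$$

where $u_l$ is the letter $(j_l,\psi_l)$. The constant letter $1$ is allowed.

For an integer $M\ge1$, define

$$p_0(z)=1-(1-z)^M,\qquad p_1(z)=\frac{p_0(z)}{\tau}\sum_{l=1}^M\frac{(1-z)^l}{l}.\tag{3.1}$$

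Neither polynomial has a constant term, so we can write $p_s(z)=\sum_{t=1}^{2M}b_{s,t}z^t$.

**Definition 3.1.1** (Lagged fuzzy count). The count of the word $w$ is

$$\frac1n\sum_{k=1}^n\ \sum_{t_1,\dots,t_m=1}^{2M}\ \prod_{l=1}^m b_{s_l,t_l}\prod_{l=0}^m\psi_l\big(Y_{j_l}^{(k+t_1+\dots+t_l)}\big).\tag{3.2}$$

It uses $n+2Mm$ snapshots. Each product contains a given snapshot at most once. The $k$th summand therefore has conditional mean $F_w(X^{(k)})$, given $X^{(k)}$ and the past, where

$$F_w=u_0\,p_{s_1}(Q)\,u_1\cdots p_{s_m}(Q)\,u_m1.\tag{3.3}$$

Since $p_s(e^{-\tau\lambda})\to\lambda^s$ as $M\to\infty$, the function $F_w$ approximates $w1$. Counts and the functions $F_w$ extend linearly to combinations of words.

## 3.2 Definition and derivation of the edge score

Fix $i\ne j$. Let $u$ be a product of at most $r$ letters at $i$, and let $v$ be a letter at $j$. For $q\ge1$, put

$$A_q=-\sum_{l=0}^q\binom ql(-u)^{q-l}\Lambda u^l,\qquad B=2v\Lambda v-v^2\Lambda-\Lambda v^2 .$$

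**Definition 3.2.1** (Edge score). The score $S_{ij}$ is the lagged fuzzy count of

$$W=\begin{cases}B(A_2+A_1^2)+A_1BA_1&\text{(Gibbs)},\\ B(A_4-A_2^2-A_1^2A_2)-A_2BA_2&\text{(Metropolis)}.\end{cases}\tag{3.4}$$

To expand $W$ into words, we insert $\Lambda^0$ between adjacent letters, and the letter $1$ wherever a letter is missing. Each word has at most $4r+7$ letters and at most four factors $\Lambda$. The score uses only the series $Y_i$ and $Y_j$, and for fixed $M$ and $r$ it costs $O(n)$ operations.

We now explain the choice of $W$. Updates at nodes other than $i$ leave $u$ unchanged, and likewise for $j$ and $v$. The binomial theorem therefore gives

$$\begin{aligned}A_qf(x)&=\int(u(x')-u(x))^qf(x')\,P_i(x,dx'),\\ Bf(x)&=\int(v(x')-v(x))^2f(x')\,P_j(x,dx').\end{aligned}$$

For the Gibbs sampler, let $g=A_11=P_iu-u$, and let $s^2$ be the variance of $u$ under $\pi_i(\cdot|x)$. Then $A_21=g^2+s^2$ and $A_1g=-s^2$. Consequently

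$$(A_2+A_1^2)1=g^2,\qquad W1=B(g^2)+A_1Bg.\tag{3.5}$$

For the Metropolis sampler, write $c=c_i(x)$, $c'=c_i(x^i)$ and $\varrho=|u(x^i)-u(x)|$, which is constant. Let $g=A_21=\varrho^2c$. Since $(1-c)(1-c')=0$,

$$(A_4-A_2^2-A_1^2A_2)1=\varrho^4c\,(1-c'+cc')=g^2,\qquad W1=B(g^2)-A_2Bg.\tag{3.6}$$

In both cases, define

$$\begin{aligned}\Gamma_{ij}(x)&=\tfrac12\int(v(x')-v(x))^2(g(x')-g(x))^2P_j(x,dx')\\&=\tfrac12B(g^2)+\tfrac12g^2B1-gBg.\end{aligned}\tag{3.7}$$

Exchanging $x$ and $x'$ gives

$$\pi(A_qf)=(-1)^q\pi(fA_q1),\qquad \pi(Bf)=\pi(fB1).\tag{3.8}$$

We apply the first identity to $f=Bg$ and the second to $f=g^2$, and obtain

$$\pi(W1)=\pi(\Gamma_{ij}).\tag{3.9}$$

The function $g$ depends only on $x_i$ and $x_{mb(i)}$. Thus $\Gamma_{ij}\ge0$, and **$\Gamma_{ij}$ vanishes identically for every non-edge, whatever the noise and the responsibilities.** This is the sense in which the counts preserve structure.

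The next theorem gives a finite-sample form of (3.9). For a function $f$, write $\overline f=\frac1n\sum_{k=1}^nf(X^{(k)})$. Put $\gamma=1/(8\Delta\tau)$.

**Theorem 3.2.2.** *There is a computable constant $C=C(\Delta,\tau,r)$ such that, if $X(0)\sim\pi$, then for all $M,n\ge1$ and $s>0$,*

$$P\big(|S_{ij}-\overline{\Gamma_{ij}}|>CM^{-\gamma}+s\big)\le4\exp(-ns^2/C^M).$$

The constant does not depend on $d$, $\pi$, $K$ or the mixing time. The average $\overline{\Gamma_{ij}}$ may be far from $\pi(\Gamma_{ij})$, but for a non-edge it is exactly zero.

# Chapter 4. Learning noisy models

## 4.1 Arbitrary networks

Consider the responsibilities $\mathbf I\{y\le t\}$ with rational $t\in[0,1]$. Enumerate all ways of choosing finitely many of them for $u$ and one for $v$. Let $C_e$ be the constant of Theorem 3.2.2 for the $e$th choice. Given $\delta\in(0,1)$ and $2n$ snapshots, put

$$M=1+\lceil\sqrt{\log n}\rceil,\qquad \theta_{n,e}=C_eM^{-\gamma}+\sqrt{C_e^M\log(8d^2n^3/\delta)/n}.$$

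The estimate $\hat E_n$ contains $(i,j)$ if $S_{ij}$ or $S_{ji}$ exceeds $\theta_{n,e}$ for some $e\le n$ whose lags fit in the data.

**Theorem 4.1.1** (Consistency). *Let $\pi$ be any distribution with a positive density, observed as in Definition 2.2.2.*

*(a) If $X(0)\sim\pi$, then for any noise, $P(\hat E_n\subseteq E\text{ for all }n)\ge1-\delta$.*

*(b) If the law of $X(0)$ is absolutely continuous with respect to $\pi$, and the noise is injective at every node, then $\hat E_n=E$ eventually almost surely.*

No smoothness, faithfulness or parametric form is assumed. The proof uses injectivity only at the endpoints of the edge being detected. If only some variables are observed, we therefore recover the subgraph that they induce.

In particular, we obtain a test of conditional independence that has a distribution-free level and is consistent against every positive alternative. The test never looks at the conditioning variables.

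## 4.2 Sparse networks

For a uniform sample size we need a measure of edge strength. Suppose $\mathcal X_j\subseteq[0,1]$, with binary variables coded as $\{0,1\}$. Let $x'$ be $x$ with its $j$th coordinate replaced by $x_j'$, and put

$$\sigma_{ij}=\iint|x_j-x_j'|\ \mathcal W_1\big(\pi_i(\cdot|x),\pi_i(\cdot|x')\big)\,\nu(dx)\,\nu_j(dx_j'),$$

where $\mathcal W_1$ is the Wasserstein distance. By Fubini's theorem, $\sigma_{ij}>0$ exactly for edges. Let $U_j(x_j)=\mathrm E(Y_j|X_j=x_j)$, which is the letter of the responsibility $\psi(y)=y$.

**Theorem 4.2.1.** *Let $\alpha,\rho\in(0,1]$ and $\beta\geq0$. Suppose that for all $j$,*

$$\pi_j(\cdot|x)\ge e^{-\beta}\nu_j,\qquad |U_j(x_j)-U_j(x_j')|\ge\rho|x_j-x_j'|.$$

*There is a constant $C=C(\Delta,\tau,\alpha,\beta,\rho)$ with the following property. Let $n=\lceil C\log(d/\delta)\rceil$. Assume either that $X(0)\sim\pi$, or that $X(0)$ has density at most $e^H$ with respect to $\pi$, where $H\ge1$, and*

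$$t_0\ge dH^2(10n\tau/\delta)^4.$$

*Then thresholding edge scores built from the responsibilities $y$ and $1-y$ gives, with probability at least $1-\delta$,*

$$\{(i,j):\sigma_{ij}\ge\alpha\}\subseteq\hat E\subseteq E.$$

*The estimator uses $O(n)$ snapshots and $O(d^2n)$ operations.*

We may take $H=(\beta+1)d$ for a start from $\nu$, or for any start in a binary network, because the chain rule gives $\pi\ge e^{-\beta d}\nu$. The burn-in is thus polynomial even when the mixing time is exponential. For the noise of [8], we may take $\rho=\min_j|1-2\mathrm E\epsilon_j|$.

## 4.3 Sherrington-Kirkpatrick model

We turn to dense models with weak interactions. Let

$$\pi(x)\propto\exp(\tfrac12x^{\mathsf T}Jx),\qquad x\in\{-1,1\}^d,$$

where $J$ is symmetric with zero diagonal. For $i<j$, let $T_{ij}$ be the count of the single word $U_i\Lambda1\Lambda U_j$. This is a fixed linear combination of lagged products of $Y_i$ and $Y_j$.

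**Theorem 4.3.1.** *Given $\tau$ and positive $\beta,\rho,\varepsilon,\delta$, there are positive constants $M,C,c$ with the following property. Suppose that $\|J\|_{\mathrm{op}}\le\beta$, that every nonzero $|J_{ij}|$ is at least $\alpha$, and that $|U_j(1)-U_j(-1)|\ge\rho$ for all $j$. Run either sampler from any state, with $t_0\ge(dn)^C$. Then, with probability at least $1-\delta$, the Hamming distance between $E$ and $\{(i,j):|T_{ij}|>c\alpha\}$ is at most*

$$\varepsilon d/\alpha^2+Cd^2e^{-n\alpha^2/C}.$$

In [8], the couplings are drawn from $N(0,1/d)$, small ones are set to zero, and the result is divided by the temperature. Take the cutoff to be a constant multiple of $d^{-1/2}$. At any fixed temperature, $\alpha$ is then of order $d^{-1/2}$, and $\|J\|_{\mathrm{op}}$ is bounded with high probability [18, Section 4.4]. Hence $O(d)$ snapshots classify all but an arbitrarily small fraction of the pairs.

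This order is necessary for binary observations. A snapshot then carries at most $d$ bits, while describing the random graph to a small relative error takes $\Omega(d^2)$ bits.

## 4.4 Effect of thinning

The last result shows that the factor $\log d$ in Theorem 4.2.1 is necessary, and that the constant must grow at least exponentially with $\tau$. It rests on the leaf exchange ambiguity of [10].

**Theorem 4.4.1.** *There is an absolute constant $c>0$ with the following property. For either sampler, every $\tau\ge1/c$ and every $d$ divisible by three, there is a family of stationary models satisfying the assumptions of Theorem 4.2.1 with absolute $\Delta,\alpha,\beta,\rho$ and all edge strengths at least $\alpha$. Recovering $E$ with probability at least $1/2$ throughout the family requires at least $ce^{c\tau}\log(d/5)$ snapshots. Under independent sampling, all members of the family give the same observed distribution.*

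# Chapter 5. Conclusions

Responsibilities can preserve the hidden dependence structure, provided that they are multiplied across snapshots. This gives a consistent estimator for general continuous, non-Gaussian networks under unknown noise, and a related count handles dense weak interactions.

The results have two limitations. They require data from one of the stated samplers with known $\tau$. In addition, our proof of Theorem 4.2.1 gives a constant that is doubly exponential in a polynomial of $\Delta,\tau,\beta,1/\alpha,1/\rho$. We therefore make no practical claim for the heavy thinning used in [8]. Whether the dependence on $\tau$ can be reduced to that of Theorem 4.4.1 is left open.

# Appendix A. Consistency of the edge score

The difficulty is that the spectral approximation (3.1) works in $L^2(\pi)$, while a short run need not resemble $\pi$. We show that the approximation also holds under every measure $\phi^2\pi$, with an error controlled by how far $\phi$ is from being invariant. This is exactly what is needed to control time averages.

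We first establish a concentration criterion and five lemmas, and then put them together.

## A.1 Notations and definitions

Unmarked norms and inner products are those of $L^2(\pi)$. The letter $\phi$ always denotes a real unit vector. We write

$$\mu=\phi^2\pi,\qquad \mathcal D=\langle\phi,(I-Q)\phi\rangle,\qquad \mathcal E(f)=\langle f,\Lambda f\rangle.$$

Note that $\mathcal D\le\tau\mathcal E(\phi)$. Unless stated otherwise, $C$ is a computable constant that depends only on $\Delta,\tau,r$ and may change from line to line.

Given a unit vector $\phi_0\ge0$, we define a measure on the hidden snapshots $X^{(0)},\dots,X^{(n+1)}$ by

$$\tilde P(\mathcal A)=\mathrm E_\pi\big[\phi_0(X^{(0)})\,\mathbf I_{\mathcal A}\,\phi_0(X^{(n+1)})\big].$$

For $\phi_0=1$, this is the law of the stationary run.

## A.2 Concentration criterion

**Theorem A.2.1.** *Let $V$ be bounded, and suppose that $\mu(V)\le b+L\sqrt{\mathcal D}$ for every $\phi$. Then $\tilde P(\overline V>b+s)\le e^{-ns^2/L^2}$ for all $s>0$.*

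*Proof.* Let $\theta>0$. Every nonzero vector is a multiple of some $e^{-\theta V/2}\phi$. By Jensen's inequality, the Rayleigh quotient of the positive operator $e^{\theta V/2}Qe^{\theta V/2}$ at this vector is

$$\frac{1-\mathcal D}{\mu(e^{-\theta V})}\le e^{-\mathcal D+\theta\mu(V)}\le e^{\theta b+\theta^2L^2/4}.$$

The operator $Z=Q^{1/2}e^{\theta V}Q^{1/2}$ has the same norm. Hence

$$\int e^{\theta n\overline V}d\tilde P=\langle Q^{1/2}\phi_0,Z^nQ^{1/2}\phi_0\rangle\le e^{n(\theta b+\theta^2L^2/4)}.$$

Markov's inequality with $\theta=2s/L^2$ gives the claim. □

## A.3 Lemmas

The first lemma says that $\mu$ is almost reversible when $\mathcal D$ is small. For $a(\lambda)=\int_{[0,\infty)} e^{-t\lambda}m(dt)$, where $m$ is a signed measure, put $\|a\|_*=\int(1+t)\,|m|(dt)$. This norm is submultiplicative, and $\|a(\Lambda)f\|_\infty\le\|a\|_*\|f\|_\infty$.

**Lemma A.3.1.** *For bounded $f$ and $h$, and every node $j$,*

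$$\|a(\Lambda)(\phi f)-\phi\,a(\Lambda)f\|\le2\|a\|_*\|f\|_\infty\sqrt{\mathcal D},\tag{A.1}$$

$$\Big|\iint\big(h(x,x')-h(x',x)\big)\,\mu(dx)P_j(x,dx')\Big|\le5\|h\|_\infty\sqrt{\mathcal D}.\tag{A.2}$$

*Proof.* At the point $x$, the function $e^{-t\Lambda}(\phi f)-\phi e^{-t\Lambda}f$ equals $\mathrm E_x[(\phi(X(t))-\phi(x))f(X(t))]$. Its squared norm is therefore at most

$$2\|f\|_\infty^2\langle\phi,(I-e^{-t\Lambda})\phi\rangle\le2(1+t)\|f\|_\infty^2\mathcal D.$$

Here we used $1-e^{-t\lambda}\le(1+t)(1-e^{-\tau\lambda})$. Integrating the norm against $|m|$ proves (A.1).

By symmetry, the integral in (A.2) equals

$$\iint(\phi(x)^2-\phi(x')^2)\,h(x,x')\,\pi(dx)P_j(x,dx').$$

The Cauchy-Schwarz inequality bounds its absolute value by $2\|h\|_\infty\sqrt{2\langle\phi,\Lambda_j\phi\rangle}$. Since $0\le\Lambda_j\le2I$, $\Lambda_j\le\Lambda$, and inversion reverses operator order,

$$\tfrac13\Lambda_j\le I-(I+\Lambda_j)^{-1}\le I-(I+\Lambda)^{-1}\le I-Q.$$

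This proves (A.2), because $2\sqrt6<5$. □

The second lemma allows a local function to be run backwards for a short time. It is the usual analyticity estimate for local dynamics, as in [14].

**Lemma A.3.2.** *If $f$ depends on at most $k$ coordinates, then $\|e^{\Lambda/(4\Delta)}f\|_\infty\le2^{k/\Delta}\|f\|_\infty$.*

*Proof.* At most $k$ of the functions $\Lambda_jf$ are nonzero. Each depends on at most $k+\Delta$ coordinates and is bounded by $2\|f\|_\infty$. By induction,

$$\|\Lambda^lf\|_\infty\le2^l\,k(k+\Delta)\cdots(k+(l-1)\Delta)\,\|f\|_\infty.$$

Summing the exponential series gives the factor $(1-\frac12)^{-k/\Delta}$. □

The third lemma bounds the bias uniformly in the dimension.

**Lemma A.3.3.** *For every word $w$ in the expansion of $W$ and every $\phi$,*

$$|\mu(F_w)-\mu(w1)|\le CM^{-\gamma}+C^M\sqrt{\mathcal D}.$$

*Proof.* Put $z=e^{-\tau\lambda}$, where $\lambda\ge0$. Then $\tau\lambda=\sum_{l\ge1}(1-z)^l/l$, and the terms with $l>M$ sum to at most $(1-z)^M\tau\lambda$. Therefore

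$$\lambda p_0(z)^2\le p_1(z)\le\min\{\lambda,1+\log M\},\qquad 0\le\lambda^s-p_s(z)\le2\lambda^s(1-z)^M.\tag{A.3}$$

Replacing the factors one at a time gives

$$w1-F_w=\sum_{l=1}^m u_0p_{s_1}(Q)\cdots u_{l-1}\big(\Lambda^{s_l}-p_{s_l}(Q)\big)f_l,\tag{A.4}$$

where $f_l=u_l\Lambda^{s_{l+1}}\cdots u_m1$. The function $(I+\Lambda)f_l$ depends on at most $C$ coordinates and is bounded by $C$. By Lemma A.3.2, the function $h_l=e^{\Lambda/(4\Delta)}(I+\Lambda)f_l$ is also bounded by $C$. Moreover,

$$(\Lambda^{s_l}-p_{s_l}(Q))f_l=a(\Lambda)h_l,\qquad a(\lambda)=\frac{\lambda^{s_l}-p_{s_l}(z)}{1+\lambda}\,z^{2\gamma}.$$

By (A.3), we have $|a(\lambda)|\le2e^{-Mz}z^{2\gamma}\le2M^{-2\gamma}$. The absolute coefficients of $p_s$ sum to at most $8^M$. The functions $1/(1+\lambda)$ and $\lambda/(1+\lambda)$ have $*$-norms at most $3$. Hence $\|a\|_*\le C^M$, and (A.1) yields

$$\|\phi\,a(\Lambda)h_l\|\le CM^{-2\gamma}+C^M\sqrt{\mathcal D}.$$

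We now apply the remaining factors of (A.4). Multiplication by a letter does not increase $\|\phi f\|$. For a polynomial factor, (A.1) gives

$$\|\phi\,p_s(Q)f\|\le(1+\log M)^s\|\phi f\|+C^M\|f\|_\infty\sqrt{\mathcal D}.$$

All intermediate functions are bounded by $C^M$, and at most four factors have $s=1$. Thus

$$\|\phi(w1-F_w)\|\le C(1+\log M)^4M^{-2\gamma}+C^M\sqrt{\mathcal D}.$$

The claim follows from $|\mu(f)|\le\|\phi f\|$. □

The fourth lemma removes the observation noise.

**Lemma A.3.4.** *For any initial distribution,*

$$P(|S_{ij}-\overline{F_W}|>s)\le2\exp(-ns^2/C^M).$$

*The same holds for $T_{ij}$ and its word, with an absolute constant $C$.*

*Proof.* Let $\Phi_k$ be the $k$th summand of the score. It is bounded by some $L\le C^M$ and depends on $Y^{(k)},\dots,Y^{(k+\ell-1)}$, where $\ell\le CM$. By (3.3), the variable $\xi_k=\Phi_k-F_W(X^{(k)})$ has mean zero given the hidden snapshots up to $k$ and the observations up to $k-1$.

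The $\xi_k$ are therefore martingale differences along each residue class modulo $\ell$. Hölder's inequality over the classes and Hoeffding's lemma give

$$\mathrm E\exp\Big(\theta\sum_{k=1}^n\xi_k\Big)\le\exp(\theta^2\ell nL^2/2)$$

for all real $\theta$, which implies the claim. The argument for $T_{ij}$ is identical. □

The last lemma replaces a stationary start by a polynomial burn-in.

**Lemma A.3.5.** *Let $0<\zeta\le1$. Suppose that $X(0)$ has density at most $e^H$ with respect to $\pi$, where $H\ge1$, and that $t_0\ge dH^2/\zeta^4$. Then there is a unit vector $\phi_0\ge0$ with $\mathcal E(\phi_0)\le\zeta$ such that*

$$P(\mathcal A)\le2\tilde P(\mathcal A)+5n\tau\zeta$$

*for every event $\mathcal A$ determined by $X^{(0)},\dots,X^{(n+1)}$.*

*Proof.* Let $f_t$ be the density of $X(t)$. The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ gives

$$\frac{d}{dt}\pi(f_t\log f_t)\le-4\mathcal E(\sqrt{f_t}),\qquad\text{so}\qquad\int_0^\infty\mathcal E(\sqrt{f_t})\,dt\le H/4.$$

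If $f_0$ is not bounded away from zero, the integral bound follows by considering $(1-\eta)f_0+\eta$ and using Fatou's lemma. We can thus choose $t\in[t_0,t_0+H/\zeta]$ so that $\phi_0=\sqrt{f_t}$ has $\mathcal E(\phi_0)\le\zeta$.

The state $X(t)$ results from a Poisson$(dt)$ number of steps of the kernel $d^{-1}\sum_jP_j$. By Pinsker's inequality, Poisson laws with means $a$ and $a+h$ are within $h/(2\sqrt a)$ in total variation. Hence the law of $X(t_0)$ is within $\zeta$ of $\phi_0^2\pi$.

Finally, $a^2\le2ab+(a-b)^2$. For a run with $X^{(0)}\sim\phi_0^2\pi$, the probability of $\mathcal A$ is therefore at most

$$2\tilde P(\mathcal A)+\mathrm E_\pi\big(\phi_0(X^{(0)})-\phi_0(X^{(n+1)})\big)^2\le2\tilde P(\mathcal A)+2(n+1)\tau\zeta.$$

Adding $\zeta$ proves the claim. □

## A.4 Consistency check

*Proof of Theorem 3.2.2.* The derivation of (3.9) used the measure $\pi$ only in the two exchanges (3.8). By (A.2), these remain valid under $\mu$ up to an error $C\sqrt{\mathcal D}$. Together with Lemma A.3.3, this gives

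$$|\mu(F_W-\Gamma_{ij})|\le CM^{-\gamma}+C^M\sqrt{\mathcal D}$$

for every $\phi$. Applying Theorem A.2.1 with both signs, we get, for every $\phi_0$,

$$\tilde P\big(|\overline{F_W}-\overline{\Gamma_{ij}}|>CM^{-\gamma}+s\big)\le2\exp(-ns^2/C^M).\tag{A.5}$$

Take $\phi_0=1$ and combine this with Lemma A.3.4, using $s/2$ in each. □

*Proof of Theorem 4.1.1.* Suppose first that the run is stationary. At stage $n$ we compute at most $d^2n$ scores. By Theorem 3.2.2, the probability that any of them differs from its $\overline{\Gamma_{ij}}$ by more than its threshold is at most $\delta/(2n^2)$. Since $\Gamma_{ij}=0$ for non-edges, summing over $n$ proves (a). By the Borel-Cantelli lemma, almost surely only finitely many stages contain such a deviation.

The hidden chain is ergodic. Indeed, $Qf=f$ forces $\langle f,\Lambda_jf\rangle=0$ for every $j$. By positivity, $f$ is then $\nu$-almost everywhere independent of each coordinate, and so it is constant. For fixed $e$, we have $\theta_{n,e}\to0$. The ergodic theorem thus gives $S_{ij}\to\pi(\Gamma_{ij})$ almost surely.

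It remains to show that every edge has $\pi(\Gamma_{ij})>0$ for some $e$. Suppose that $\pi(\Gamma_{ij})=0$ for all $e$.

For the Gibbs sampler, injectivity implies that the countably many letters $v$ separate the points of $\mathcal X_j$. By (3.7) and positivity, for $\nu\otimes\nu_j$-almost every $(x,x_j')$ we then have $P_iu(x)=P_iu(x')$ for all listed products $u$. These products form a countable family that contains $1$, is closed under multiplication, and separates the points of $\mathcal X_i$. Such a family generates the Borel $\sigma$-algebra of a standard Borel space. By the monotone class theorem, it determines probability measures. Hence $\pi_i(\cdot|x)=\pi_i(\cdot|x')$ almost everywhere, and Fubini's theorem gives $(i,j)\notin E$.

For the Metropolis sampler, injectivity provides nonconstant $u$ and $v$. By (3.7), $c_i$ does not depend on $x_j$. Neither does $\pi(x^i)/\pi(x)=c_i(x)/c_i(x^i)$, so again $(i,j)\notin E$.

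This proves (b) for a stationary run. An absolutely continuous initial law preserves almost sure events. □

*Proof of Theorem 4.2.1.* Put $\kappa=e^{-\beta}/2$ and $r=\lceil4/(\rho^2\alpha)^2\rceil$, and take $v=U_j$. For the Gibbs sampler we use the products $u_a=U_i^a(1-U_i)^{r-a}$, $0\le a\le r$. For the Metropolis sampler we use $u=U_i$. We first show that if $\sigma_{ij}\ge\alpha$, then one of these choices satisfies

$$\nu(\Gamma_{ij})\ge\kappa\,4^{-r-1}\rho^6\alpha^2.\tag{A.6}$$

Consider the Gibbs sampler. Mapping two distributions by $U_i$ leaves at least the fraction $\rho$ of their Wasserstein distance. A 1-Lipschitz function on $[0,1]$ that vanishes at zero is bounded by one, and is within $1/(2\sqrt r)$ of its Bernstein polynomial of degree $r$. Kantorovich duality therefore gives

$$\rho\,\mathcal W_1\big(\pi_i(\cdot|x),\pi_i(\cdot|x')\big)\le r^{-1/2}+\sum_{a=0}^r\binom ra|P_iu_a(x)-P_iu_a(x')|.$$

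Multiply by $|v(x)-v(x')|$, which lies between $\rho|x_j-x_j'|$ and $1$, and integrate. Since $r^{-1/2}\le\rho^2\alpha/2$, some $a$ satisfies

$$\iint|v(x)-v(x')|\,|P_iu_a(x)-P_iu_a(x')|\,\nu(dx)\nu_j(dx_j')\ge2^{-r-1}\rho^2\alpha.$$

The Cauchy-Schwarz inequality and $\pi_j(\cdot|x)\ge2\kappa\nu_j$ now give (A.6).

For the Metropolis sampler, the conditional probability of the opposite value at $i$ is $c_i(x)/(c_i(x)+c_i(x^i))$, and its denominator is at least one. Both partial derivatives of $a/(a+b)$ are bounded by one in the convex region $a,b\ge0$, $a+b\ge1$. Hence $\sigma_{ij}\le\int|c_i(x^j)-c_i(x)|\,\nu(dx)$. As $c_j\ge\kappa$, we get $\nu(\Gamma_{ij})\ge\kappa\rho^6\alpha^2/2$, which implies (A.6).

Next we pass from $\nu$ to the run. For an edge, $\Gamma_{ij}$ depends on at most $2\Delta$ coordinates. Apply the kernels $(I+P_l)/2$ of these coordinates to $\Gamma_{ij}$ in turn. Each kernel dominates $\kappa$ times resampling from $\nu_l$. The resulting function is thus everywhere at least

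$$\eta=\kappa^{2\Delta+1}4^{-r-1}\rho^6\alpha^2.$$

By (A.2), each application changes the $\mu$-mean by at most $5\sqrt{\mathcal D}$. Therefore $\mu(\Gamma_{ij})\ge\eta-10\Delta\sqrt{\mathcal D}$, and Theorem A.2.1 gives

$$\tilde P(\overline{\Gamma_{ij}}<3\eta/4)\le e^{-n\eta^2/(40\Delta)^2}.\tag{A.7}$$

Choose $M$ so that $CM^{-\gamma}\le\eta/16$. Take a union bound over the at most $(r+1)d^2$ scores in (A.5), (A.7) and Lemma A.3.4, with $s=\eta/16$. For a nonstationary start, apply Lemma A.3.5 once to the union of the hidden events, with $\zeta=\delta/(10n\tau)$.

If the constant in $n$ is large enough, the total failure probability is at most $\delta$. Outside the failure event, all scores of non-edges are below $\eta/4$, and every pair with $\sigma_{ij}\ge\alpha$ has a score above $\eta/2$. Thresholding at $\eta/2$ completes the proof. □

# Appendix B. Dense models and the lower bound

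## B.1 Dense models

Lemma A.3.2 gives no useful bound when the degree is of order $d$. We instead separate the count into a signal and a remainder, and bound the sum of the squared remainders.

*Proof of Theorem 4.3.1.* Constants in this proof do not depend on $d$, $\Delta$, $n$ or $\alpha$. Put $h=Jx$ and $\nabla_if(x)=f(x^i)-f(x)$. For both samplers,

$$\Lambda f=-\sum_ic_i\nabla_if,\qquad c_i=a(x_ih_i),$$

where $a(s)=1/(1+e^{2s})$ for Gibbs and $a(s)=\min\{1,e^{-2s}\}$ for Metropolis. Let $\rho_j=U_j(1)-U_j(-1)$ and $f_j=\Lambda x_j=2x_jc_j$. The bound on $J$ gives, at every state,

$$\sum_iJ_{ij}^2\le\beta^2,\qquad\sum_jh_j^2\le\beta^2d,\qquad\sum_j(\Lambda h_j)^2\le4\beta^2d.\tag{B.1}$$

*Step 1: decomposition.* Define $\omega(\lambda)=1-p_1(e^{-\tau\lambda})^2/\lambda^2$. By (A.3), we have $0\le\omega\le\min\{1,4(1-e^{-\tau\lambda})^M\}$. Treating bounded and large $\lambda$ separately shows that

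$$\varepsilon_M:=\sup_{\lambda>0}\omega(\lambda)/\sqrt\lambda\to0\qquad\text{as }M\to\infty.$$

Also $\|\omega\|_*<\infty$, because $1-z$ divides $p_1(z)$ and $(1-e^{-\tau\lambda})/\lambda=\int_0^\tau e^{-t\lambda}dt$.

Put $e_j=\omega(\Lambda)f_j$ and $g_j=f_j-e_j$. The functions $e_j$, $g_j$ and $\Lambda g_j=p_1(Q)^2x_j$ are bounded by a constant $C_M$ that depends only on $M$ and $\tau$. The conditional mean (3.3) of our word is $F=\frac12\rho_jU_i\Lambda g_j$.

Write $\simeq$ for equality up to $C_M\sqrt{\mathcal D}$. Apply (A.1) to the self-adjoint operator $(I+\Lambda)^{-1}$ and the bounded functions $(I+\Lambda)U_i$ and $(I+\Lambda)g_j$. This gives $\mu(U_i\Lambda g_j)\simeq\mu(g_j\Lambda U_i)$. Two applications of (A.2) then yield

$$\mu(F)\simeq\tfrac12\rho_i\rho_j\,\mu(x_ic_ig_j)\simeq-\tfrac14\rho_i\rho_j\,\mu(x_ic_i\nabla_ig_j)\simeq\tfrac14\rho_i\rho_j\,\mu(R_{ij}-G_{ij}),$$

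where

$$R_{ij}=x_ic_i\nabla_ie_j,\qquad G_{ij}=\tfrac12(I+P_j)(x_ic_i\nabla_if_j).$$

By Lemma A.3.4 and Theorem A.2.1,

$$T_{ij}=\tfrac14\rho_i\rho_j(\overline{R_{ij}}-\overline{G_{ij}})+\xi_{ij}+\xi'_{ij},\tag{B.2}$$

where $\xi'_{ij}$ depends only on the hidden snapshots. Both $P(|\xi_{ij}|>s)$ and $\tilde P(|\xi'_{ij}|>s)$ are at most $2e^{-ns^2/C_M}$.

*Step 2: the signal.* With $s=x_jh_j$, we have

$$x_ic_i\nabla_if_j=2x_ix_jc_i\,[a(s-2J_{ij}x_ix_j)-a(s)].$$

This vanishes for non-edges. Since $a$ is nonincreasing, its product with $J_{ij}$ is always nonnegative.

The two arguments of $a$ bound an interval of length $2|J_{ij}|$, and flipping $x_j$ reflects this interval about zero. At one of the states $x$ and $x^j$, at least half of the interval thus lies in $[0,\infty)$. There $|a'|$ is bounded below on bounded sets. The flip probabilities are also bounded below when the fields are bounded. For every $L>0$, there is therefore $\kappa=\kappa(L,\beta)>0$ such that

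$$\operatorname{sign}(J_{ij})\,G_{ij}\ge\kappa|J_{ij}|\,\mathbf I\{|h_i|\le L,\ |h_j|\le L\}.$$

Call $j$ *good* if $\overline{h_j^2}\le L^2/4$. For two good nodes, the indicator has time average at least $1/2$. An edge between them thus has $|\overline{G_{ij}}|\ge\kappa\alpha/2$.

By (B.1), at most $4\beta^2d/L^2$ nodes are not good, and each has at most $\beta^2/\alpha^2$ neighbours. Fix $L$ so that at most $\varepsilon d/(2\alpha^2)$ edges touch these nodes.

*Step 3: the remainder.* Take $\phi=\phi_0$ from Lemma A.3.5, with $H=(\beta+1)d$. Let $0<\eta\le1$. We write $o(1)$ for terms bounded by $\sqrt\zeta$ times a polynomial in $d,n$ whose coefficients depend only on $\beta,\tau,M,\eta$. Put

$$N(f)^2=\tfrac12\sum_i\mu\big(c_i(\nabla_if)^2\big).$$

The product rule $\nabla_i(\phi f)=\phi\nabla_if+f(x^i)\nabla_i\phi$ gives

$$|N(f)-\mathcal E(\phi f)^{1/2}|\le\|f\|_\infty\sqrt\zeta,\qquad\|\Lambda(\phi f)-\phi\Lambda f\|\le\|f\|_\infty\sqrt{2d\zeta}.\tag{B.3}$$

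We split $a=a_1+a_2$ to smooth the corner of the Metropolis rule. For Gibbs, take $a_2=0$. For Metropolis, let $a_1=a$ on $[0,\infty)$ and $a_1'(s)=-2(1+s/\eta)_+$ for $s<0$. In both cases $|a_1'|\le2$, the derivative $a_1'$ is $(4/\eta)$-Lipschitz, and

$$|a_2|\le\eta,\qquad|a_2(s)-a_2(s')|\le2|\chi(s)-\chi(s')|,$$

where $\chi$ is truncation to $[-\eta,\eta]$. Let $f_{j,l}=2x_ja_l(x_jh_j)$, so that $f_j=f_{j,1}+f_{j,2}$. Using (B.3), (A.1), $\|\Lambda\|\le2d$ and the spectral theorem, we obtain

$$N(e_j)=\mathcal E\big(\omega(\Lambda)(\phi f_j)\big)^{1/2}+o(1)\le\varepsilon_M\|\phi\Lambda f_{j,1}\|+N(f_{j,2})+o(1).\tag{B.4}$$

For the first term, Taylor's formula gives

$$|\Lambda f_{j,1}|\le8+4|\Lambda h_j|+16\beta^2/\eta.$$

For the second, $|\nabla_jf_{j,2}|\le4\eta$, while $(\nabla_if_{j,2})^2\le16\,\nabla_i\chi(h_j)\,\nabla_ih_j$ for $i\ne j$. Summation by parts with (A.2) gives

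$$N(f_{j,2})^2\le8\eta^2+16\mu\big(\chi(h_j)\Lambda h_j\big)+o(1)\le8\eta^2+16\eta\,\mu(|\Lambda h_j|)+o(1).$$

We square (B.4), sum over $j$ and use (B.1). This yields

$$\sum_jN(e_j)^2\le C_\beta d\,(\varepsilon_M^2/\eta^2+\eta)+o(1).$$

Under $\tilde P$, the snapshot $X^{(k)}$ has density $(Q^k\phi)(Q^{n+1-k}\phi)$. Since $\|Q^k\phi-\phi\|^2\le k\tau\zeta$, this differs from $\phi^2$ by $o(1)$ in $L^1(\pi)$. Jensen's inequality and $R_{ij}^2\le c_i(\nabla_ie_j)^2$ now give

$$\int\sum_{i<j}\big(\overline{R_{ij}}\big)^2d\tilde P\le2C_\beta d\,(\varepsilon_M^2/\eta^2+\eta)+o(1).\tag{B.5}$$

*Step 4: counting errors.* Set $c=\rho^2\kappa/16$. Apart from the edges discarded in Step 2, (B.2) shows that a pair can be misclassified only if one of $|\overline{R_{ij}}|$, $|\xi_{ij}|$ and $|\xi_{ij}'|$ exceeds $c\alpha/4$.

Choose first $\eta$, then $M$, and then $\zeta=(dn)^{-C'}$ with $C'$ large. We can arrange that $5n\tau\zeta\le\delta/4$ and that the right-hand side of (B.5) is at most $\delta\varepsilon c^2d/256$.

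By Markov's inequality, at most $\varepsilon d/(2\alpha^2)$ pairs have a large $\overline{R_{ij}}$, outside an event of $\tilde P$-measure at most $\delta/8$. Likewise, at most $Cd^2e^{-n\alpha^2/C}$ pairs have a large $\xi'_{ij}$ or $\xi_{ij}$, outside events of $\tilde P$-measure at most $\delta/8$ and $P$-measure at most $\delta/4$. Lemma A.3.5 bounds the total failure probability by $\delta$. Its burn-in requirement holds when $t_0\ge(dn)^C$ with $C$ large enough. □

## B.2 Lower bound

*Proof of Theorem 4.4.1.* Divide the nodes into independent triples. On each triple, place a zero-field Ising chain with correlation $1/2$ along both edges. Observe its ends exactly, and flip its middle variable with probability $1/4$. We allow two choices for the middle node in each triple, and code the values as $0$ and $1$. The assumptions of Theorem 4.2.1 hold with absolute constants.

For either choice, the observed triple is invariant under a global flip, and all three of its correlations equal $1/4$. These properties determine its distribution, which we call $\mathcal R$. This proves the claim about independent sampling.

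The sampler on a triple is one of finitely many irreducible finite chains. Hence $Q(x,\cdot)\ge(1-\eta)\pi$, where $\eta=C_0e^{-c_0\tau}$ for absolute constants $C_0,c_0>0$. We take $\tau$ large enough that $\eta\le1/2$. For both choices, the law of $n$ observed snapshots of the triple then dominates $(1-\eta)^n\mathcal R^{\otimes n}$.

Choose the middle nodes independently and uniformly. The optimal rule succeeds on one triple with probability at most $1-\frac12(1-\eta)^n$. By independence, it succeeds on all triples with probability at most

$$\exp\big(-\tfrac d6(1-\eta)^n\big)\le\exp\big(-\tfrac d6e^{-2\eta n}\big).$$

For this to be at least $1/2$, we need $n\ge\log(d/5)/(2\eta)$, which proves the theorem. □
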